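# The cost of fixed trading dates for a class of Itô diffusion bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $\alpha\ge0$ and each smooth decreasing curve, D'Auria and Ferriero constructed a bridge that is optimally sold when it first reaches the curve. We determine how much value is lost when the bridge starts below the curve and can be sold only on finitely many dates, fixed in advance.

For every curve and every set of dates, no rule improves by more than a constant factor on the loss of postponing the optimal sale to the next date. The best $n$ dates therefore lose an amount of order $1/n$, while for suitable curves equally spaced dates converge arbitrarily slowly. For power curves and equally spaced dates we find the exact rate. Among the bridges with a square-root barrier there is a single critical value $\alpha_c>1$, and the rate $1/n$ holds if and only if $\alpha>\alpha_c$. The Brownian bridge lies on the slow side. Its loss is asymptotic to $Cn^{-q}$, where $q\approx0.73$ is given by a zero of a parabolic cylinder function.

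## 1. Introduction

This paper concerns an investor who knows the final value of an asset, but can sell it only on the dates of a given calendar.

The model is that of D'Auria and Ferriero [5]. Given $\alpha\ge0$ and a curve $b$ decreasing to $b(1)=0$, they construct a Gaussian process $\{X_s\}$ with $X_1=0$ for which $\mathbb E[X_\tau]$ is maximized by
$$\tau^*=\inf\{s: X_s\ge b(s)\}.$$
For a suitable constant $\beta(\alpha)$, the curve $b(s)=\beta(\alpha)\sqrt{1-s}$ gives their catalogue
$$dX_s=-\frac{1+\alpha^2}{2}\,\frac{X_s}{1-s}\,ds+dB_s, \tag{1.1}$$
in which $\alpha=1$ is the Brownian bridge.

The rule $\tau^*$ is exact, but it needs trading in continuous time. We ask how far this requirement can be relaxed. Throughout, $X_0<b(0)$ and the dates are deterministic.

Our first result is a lower bound for all curves and all calendars. The best rule loses at least a fixed fraction of what is lost by selling on the first date after $\tau^*$.

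Our second result gives the exact rate for $b(s)=\beta(\alpha)(1-s)^p$ and the dates $k/n$. For the catalogue (1.1), the loss has the following asymptotics, with constants $C>0$ that depend on $\alpha$ and $X_0$.

| Parameter | Loss on the dates $k/n$ |
|---|---|
| $\alpha=0$ | $C\,n^{-1/2}(\log n)^{-3/2}$ |
| $0<\alpha<\alpha_c$ | $C\,n^{-(1+\lambda(\alpha))/2}$ |
| $\alpha=\alpha_c$ | $C\,n^{-1}\log n$ |
| $\alpha>\alpha_c$ | $C\,n^{-1}$ |

Here $\lambda(\alpha)$ is a principal eigenvalue, which increases strictly from $0$ to $1$ on $[0,\alpha_c]$. So bridges with the same volatility and the same shape of barrier can have polynomially different losses.

The continuous problem was solved for the Brownian bridge in [10] and [7], and for the family (1.1) also by Görgens [8]. The study of discrete stopping through a boundary layer goes back to Chernoff [4]. The closest rigorous work we know is that of Dupuis and Wang [6], who show for a perpetual problem that a uniform grid loses an amount of the order of its mesh. Howison [9] derives corrections of that order for Bermudan options by formal matched asymptotics.

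These results do not cover bridges. The time change that makes our problem perpetual turns a uniform grid into one whose mesh grows exponentially and whose last gap is infinite. The loss then depends on the rare paths that stay below the barrier until the last few dates. Exponents for such survival probabilities appear in Breiman [3]. To our knowledge, the lower bound and the transition above are new.

Section 2 sets up the problem and estimates the law of $\tau^*$. Section 3 studies the equation that governs the loss near the barrier. Section 4 proves the two main theorems, and Section 5 applies them to (1.1). The uniqueness of $\alpha_c$ is proved in the Appendix.

## 2. The Formulation of the Problem

Fix $\alpha\ge0$ and write $\theta=\alpha^2$. Let $\psi(y)=e^y$ if $\alpha=0$, and
$$\psi(y)=\int_0^\infty \xi^{1/\theta-1}e^{\alpha y\xi-\xi^2/2}\,d\xi\qquad\text{if }\alpha>0 .$$
Then $\psi''-\theta y\psi'=\psi$. The constant $\beta=\beta(\alpha)$ of [5] is the unique positive root of $\beta\psi'(\beta)=\psi(\beta)$.

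A *curve* is a function $b\in C[0,1]\cap C^1[0,1)$ with $b'<0$ and $b(1)=0$. The associated bridge is
$$dX_s=(1+\theta)\frac{b'(s)}{b(s)}X_s\,ds+\frac{\sqrt{-2b'(s)b(s)}}{\beta}\,dB_s,\qquad X_0=x<b(0). \tag{2.1}$$
After multiplying $X$ and $b$ by the same constant, we may assume $b(0)=\beta$.

In the time $u=\log(b(0)/b(s))\in[0,\infty]$ we have $X_s=e^{-u}Y_u$, where
$$dY_u=-\theta Y_u\,du+\sqrt2\,d\widetilde B_u,\qquad Y_0=x .$$
Terms with the factor $e^{-u}$ are read as $0$ at $u=\infty$. The time $\tau^*$ becomes $\tau=\inf\{u:Y_u\ge\beta\}$. By [5], it is optimal, and the value from the point $y$ is
$$v(y)=\beta\,\mathbb E_y[e^{-\tau}]=\beta\psi(y)/\psi(\beta)\quad(y\le\beta),\qquad v(y)=y\quad (y\ge\beta).$$

Put $h=\beta-y$, $\kappa=(1+\theta)\beta$ and $G(y)=v(y)-y$. On $(-\infty,\beta)$ the function $v''$ is positive and increases to $\kappa$. Hence, for $h>0$,
$$c\min(h,1)^2\le G(y)\le\tfrac{\kappa}{2}h^2,\qquad G(y)\sim\tfrac\kappa2h^2\quad\text{as }h\to0. \tag{2.2}$$
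The positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and $x$, and on the exponent $p$ when there is one.

Since $v'$ is bounded, Itô's formula gives, for every stopping time $T\in[0,\infty]$,
$$v(y)-\mathbb E_y[e^{-T}Y_T]=\mathbb E_y[\Gamma(T)], \tag{2.3}$$
where
$$\Gamma(T)=e^{-T}G(Y_T)+(1+\theta)\int_0^Te^{-u}Y_u\mathbf 1_{\{Y_u>\beta\}}\,du .$$
Both terms are nonnegative. The first is the cost of selling early, and the second is the cost of selling late.

A *calendar* is a finite set $\Pi\subset[0,1]$ containing $0$ and $1$. We identify it with its image in the time $u$, which contains $0$ and $\infty$. We write $\Pi_n=\{k/n:0\le k\le n\}$. The *loss* of a calendar is
$$\mathcal L(\Pi)=v(x)-\sup_T\mathbb E[e^{-T}Y_T]=\inf_T\mathbb E[\Gamma(T)],$$
where $T$ ranges over the stopping times with values in $\Pi$. By backward induction, the loss is the same if the price is observed only on $\Pi$.

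Let $\lceil u\rceil$ be the first date of $\Pi$ in $[u,\infty]$. The *postponed rule* $T=\lceil\tau\rceil$ loses
$$\mathcal R(\Pi)=\beta\,\mathbb E\big[e^{-\tau}\big(1-e^{-(1+\theta)(\lceil\tau\rceil-\tau)}\big)\big]\asymp\mathbb E\big[e^{-\tau}\min(1,\lceil\tau\rceil-\tau)\big]. \tag{2.4}$$

For $\alpha>0$, let $\lambda=\lambda(\alpha)>0$ be the lowest Dirichlet eigenvalue of $-\partial_y^2+\theta y\partial_y$ in $L^2((-\infty,\beta),e^{-\theta y^2/2}dy)$. Equivalently, $\lambda=\alpha^2\nu$, where $\nu$ is the smallest positive root of $D_\nu(-\alpha\beta)=0$ and $D_\nu$ is the parabolic cylinder function. Set $\lambda(0)=0$ and
$$\rho(u)=\begin{cases}e^{-\lambda u},&\alpha>0,\\(1+u)^{-3/2},&\alpha=0,\end{cases}\qquad \ell(u)=e^{-u}\rho(u).$$
In both cases
$$\rho(u)\rho(t-u)\le\rho(t),\qquad \ell(u)\ell(t-u)\le\ell(t),\qquad 0\le u\le t. \tag{2.5}$$

Let $f(u,y)$ be the density of $\tau$ under $\mathbb P_y$, and let $f(u)=f(u,x)$. The next lemma uses two standard representations of this density; see [1].

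**Lemma 2.1.**

(a) For $0<h\le1$ and $u>0$ we have $f(u,y)\le Ch\,\rho(u)(1+u^{-3/2})$. If $h^2\le g\le1$, then $\mathbb P_y(\tau\le g)\ge c$.

(b) The function $f(u)$ is continuous and positive on $(0,\infty)$, and $f(u)/\rho(u)$ has a finite positive limit as $u\to\infty$. Moreover, $f\le C\rho$ and
$$f(u)\rho(t-u)\le Cf(t),\qquad 0<u\le t. \tag{2.6}$$

(c) If $\phi$ is measurable and $0\le\phi\le v$, then $\mathbb E[\phi(Y_u);\tau>u]/\rho(u)$ has a finite limit as $u\to\infty$.

*Proof.* For $\alpha=0$ the density is
$$f_0(u,h)=\frac{h}{2\sqrt\pi\,u^{3/2}}\,e^{-h^2/(4u)} .$$
In general, Girsanov's theorem gives
$$f(u,y)=f_0(u,h)\,e^{\theta(y^2-\beta^2)/4+\theta u/2}\;\mathbb E\Big[\exp\Big(-\frac{\theta^2}{4}\int_0^u(\beta-Z_w)^2dw\Big)\Big],$$
where $Z/\sqrt2$ is a three-dimensional Bessel bridge from $h/\sqrt2$ to $0$ on $[0,u]$. The expectation is continuous and at most $1$. By Jensen's inequality it is bounded below when $u$ and $h$ are bounded. Thus $f\asymp f_0$ on such ranges. This proves the second claim of (a), and the first for $u\le1$. It also proves (2.6) for $t\le1$, since $f_0(\cdot,\beta-x)$ is increasing near $0$.

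Let $\alpha>0$, and let $K_u$ be the semigroup of $Y$ killed at $\beta$. It is self-adjoint in the weighted $L^2$ space above, with discrete spectrum and a simple positive ground state $\phi_0$. For $\phi\in L^2$, the functions $e^{\lambda u}K_u\phi$, $u\ge1/2$, are bounded in the graph norm of the generator and converge in that norm to $\langle\phi,\phi_0\rangle\phi_0$. They vanish at $\beta$, and the graph norm controls the $C^1$ norm on compact subintervals of $(-\infty,\beta]$.

This proves (c). By the Girsanov formula, $f(\tfrac12,\cdot)\in L^2$. Since $f(u+\tfrac12,\cdot)=K_uf(\tfrac12,\cdot)$, we also obtain (a) for $u\ge1$ and the limit in (b).

For $\alpha=0$, those two statements follow from the formula for $f_0$. By reflection, the killed kernel between the distances $h$ and $h'$ is at most $Chh'u^{-3/2}$, and it is asymptotic to a constant multiple of this expression. As $v$ decays exponentially at $-\infty$, dominated convergence gives (c).

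In both cases $f\le C\rho$ everywhere and $f\ge c\rho$ on $[1,\infty)$. Hence (2.6) for $t\ge1$ follows from (2.5). ∎

**Remark 1.** For the Brownian bridge, $\alpha=1$ and $\beta\approx0.84$. A numerical solution of $D_\lambda(-\beta)=0$ gives $\lambda\approx0.46$. No proof below uses numerical values.

## 3. The Boundary Layer Equation

Suppose that consecutive dates are at a small distance $\delta$. We write $y=\beta+\xi\sqrt{2\delta}$ and measure the loss in units of $\kappa\delta$. In these units $Y$ is close to a standard Brownian motion, stopping costs about $Q(\xi)=\min(\xi,0)^2$, and time spent above $0$ costs about $1$ per step.

Let $\mathsf P_s$ be the semigroup of standard Brownian motion, and set
$$\mathsf S_sF=\mathsf P_sF+\int_0^s\mathsf P_w\mathbf 1_{(0,\infty)}\,dw .$$
The limiting dynamic programming equation is
$$F=\min(Q,\mathsf S_1F). \tag{3.1}$$
The passage to this limit is justified in Section 4.

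**Lemma 3.1.** Let $0\le\underline F\le\overline F$ be bounded Borel functions such that
$$\overline F\le\min(Q,\mathsf S_1\overline F),\qquad \underline F\ge\min(Q,\mathsf S_1\underline F).$$
Then $\underline F=\overline F=F$ solves (3.1), and $F(\xi)\to1/4$ as $\xi\to-\infty$.

*Proof.* We have $0\le\overline F-\underline F\le\mathbf 1_{(-\infty,0)}\mathsf P_1(\overline F-\underline F)$. Iterating $k$ times bounds the difference by a constant times the probability that a centred Gaussian random walk from $\xi$ stays negative for $k-1$ steps. This probability tends to $0$, so the two functions coincide.

Put
$$\mathsf A=\int_0^1\mathsf P_s\,ds,\qquad \mathsf r=\mathsf A\mathbf 1_{(0,\infty)},\qquad \sigma=\mathsf P_1F-F=\tfrac12(\mathsf AF)''.$$
By (3.1), $F$ is locally Lipschitz, vanishes on $[0,\infty)$, and equals $\mathsf r+\mathsf P_1F$ near $-\infty$. Hence $\sigma$ decays faster than any power at both ends. Since $\mathsf AF$ is bounded, so does $(\mathsf AF)'$.

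The function $(\mathsf P_1F)'$ is obtained from $(\mathsf AF)'$ by the Fourier multiplier $(k^2/2)/(e^{k^2/2}-1)$, which is a Schwartz function. So $(\mathsf P_1F)'$, and therefore $F'$, is bounded and rapidly decaying. In particular $F(-\infty)$ exists.

On $\{F<Q\}$ we have $\mathsf r+\sigma=0$. On $\{F=Q\}$ we have $Q'=F'$ almost everywhere. Therefore
$$\int_{\mathbb R}(Q'-F')(\mathsf r+\sigma)\,d\xi=0 .$$
Expanding the product, the first three terms are
$$\int Q'\mathsf r=-\int_0^1\mathbb E[(B_s^+)^2]\,ds=-\frac14,$$
$$\int Q'\sigma=-\int_{-\infty}^0(\mathsf AF)'=F(-\infty)-\mathsf AF(0),$$
$$-\int F'\mathsf r=\int F\mathsf r'=\mathsf AF(0).$$
The fourth term is $-\int F'\sigma=-\frac12\int F'(\mathsf AF')'$. It vanishes because $\partial_\xi\mathsf A$ is a bounded antisymmetric operator on $L^2(\mathbb R)$. Adding the four terms gives $F(-\infty)=1/4$. ∎

**Remark 2.** The number $1/4$ is classical as the variance of the limiting overshoot of a standard Gaussian random walk; see [11]. The argument above obtains it directly from (3.1).

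## 4. The Solution

We begin with the bound that holds for every curve and every calendar.

**Theorem 4.1.** Let $\alpha\ge0$ and $x<b(0)$. There is $c>0$, depending only on $\alpha$ and $x/b(0)$, such that for every curve $b$ and every calendar $\Pi$,
$$c\,\mathcal R(\Pi)\le\mathcal L(\Pi)\le\mathcal R(\Pi).$$

*Proof.* The upper bound holds by definition. For the lower bound we show that, given $\tau$, with probability bounded below every date is costly.

Fix $t>0$ outside $\Pi$, and put $g=g(t)=\min(1,\operatorname{dist}(t,\Pi))$. Note that $g\le t$. For $0<\varepsilon<\min(1,\beta-x)$, define
$$\eta(u)=\varepsilon\sqrt g\,e^{-(t-u)/2},\qquad S=\inf\{u:\beta-Y_u\le\eta(u)\}.$$
Up to a time $u<t$, the law of $Y$ given $\tau=t$ has density $\mathbf 1_{\{\tau>u\}}f(t-u,Y_u)/f(t)$. By optional stopping and Lemma 2.1(a),
$$f(t)\,\mathbb P(S\le t-g\mid\tau=t)\le C\,\mathbb E\big[\eta(S)\rho(t-S)\big(1+(t-S)^{-3/2}\big);\,S\le t-g\big].$$

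On $\{S\le t-g\}$ we have $\eta(S)^2\le g$. By Lemma 2.1(a), the event $\{\tau\le S+g\}$ then has probability at least $c$ given $\mathcal F_S$. On that event $S\le\tau\le t$ and $t-S\ge(t-\tau+g)/2$. The right-hand side above is therefore at most
$$C\varepsilon\sqrt g\int_0^tf(u)\rho(t-u)\,e^{-(t-u)/2}\big(1+(t-u+g)^{-3/2}\big)\,du\le C\varepsilon f(t),$$
where the last step uses (2.6). We fix $\varepsilon$, independently of $t$ and $\Pi$, so that $\mathbb P(S\le t-g\mid\tau=t)\le1/2$.

After $\tau$ the process restarts from $\beta$. By Brownian scaling, it stays above $\beta$ throughout $[t+g/2,t+g]$ with probability at least $c$, uniformly in $g\le1$. Suppose that this happens and that $S>t-g$. Every date $T\in\Pi$ falls into one of two cases.

- If $T\le t-g$, then (2.2) gives $\Gamma(T)\ge ce^{-T}\eta(T)^2=c\varepsilon^2ge^{-t}$.
- If $T\ge t+g$, the integral term in $\Gamma(T)$ is at least $\kappa e^{-t-1}g/2$.

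Consequently,
$$\mathcal L(\Pi)\ge\mathbb E\Big[\min_{T\in\Pi}\Gamma(T)\Big]\ge c\int_0^\infty e^{-t}f(t)g(t)\,dt .$$

It remains to replace $g$ by $g^+(t)=\min(1,\lceil t\rceil-t)$. Let $a<a'\le\infty$ be consecutive dates, and put $m=\min(1,(a'-a)/3)$. Then $g^+\le3m$ on $(a,a')$, so $g\ge g^+/3$ on $[a+m,a')$. For $t\in(a,a+m)$ we have $g(t+m)\ge m\ge g^+(t)/3$, and $f(t)\le Cf(t+m)$ by (2.6). Hence
$$\int_a^{a'}e^{-t}f(t)g^+(t)\,dt\le C\int_a^{a'}e^{-t}f(t)g(t)\,dt .$$
Summing over the gaps and using (2.4) gives the result. ∎

**Corollary 4.2.** Let $\alpha\ge0$ and $x<b(0)=\beta$.

(a) For every curve, the infimum of $\mathcal L(\Pi)$ over calendars with at most $n+1$ dates lies between $c/n$ and $\kappa/n$.

(b) For every curve, $\mathcal L(\Pi_n)\ge c\,\ell\big(\log(b(0)/b(1-1/n))\big)$.

(c) For every positive sequence $\varepsilon_n\to0$ there is a curve with $\mathcal L(\Pi_n)/\varepsilon_n\to\infty$.

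*Proof.* (a) The dates cut the interval $1\le u\le2$ into at most $n$ pieces. By Cauchy–Schwarz, $\int_1^2g^+\ge1/(2n)$. Since $f\ge c$ on $[1,2]$, the lower bound follows from Theorem 4.1 and (2.4). For the upper bound, take the dates $s_k$ with $b(s_k)=(1-k/n)b(0)$. Then $\mathcal R\le\kappa\,\mathbb E[e^{-\tau}-e^{-\lceil\tau\rceil}]\le\kappa/n$.

(b) Let $u^*$ be the last finite date. On $(u^*,\infty)$ we have $g^+=1$, and $\int_{u^*}^\infty e^{-u}f(u)\,du\ge c\,\ell(u^*)$.

(c) We have $\ell(u)\ge ce^{-(2+\lambda)u}$. Choose a curve with $b(1-1/n)\ge\varepsilon_n^{1/(3+\lambda)}$ for all large $n$, and apply (b). ∎

For power curves and equally spaced dates the loss can be determined asymptotically.

**Theorem 4.3.** Let $\alpha\ge0$, $p>0$, $b(s)=\beta(1-s)^p$ and $x<\beta$. Put $q=p(1+\lambda)$.

(i) If $q\ge1$, then as $n\to\infty$,
$$\mathcal L(\Pi_n)\sim\frac12\mathcal R(\Pi_n)\sim\frac{1+\alpha^2}{4n}\,\mathbb E\big[\,|b'(\tau^*)|\,;\ \tau^*\le1-1/n\big].$$
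The expectation has a finite positive limit, except when $q=1$ and $\alpha>0$. In that case it is asymptotic to a positive multiple of $\log n$.

(ii) If $q<1$, there is $C_*=C_*(\alpha,p,x)\in(0,\infty)$ such that
$$\mathcal L(\Pi_n)\sim\begin{cases}C_*\,n^{-q},&\alpha>0,\\ C_*\,n^{-p}(\log n)^{-3/2},&\alpha=0.\end{cases}$$

*Proof.* **Step 1: one function for all $n$.** Put $t_j=p\log j$ and $\delta(t)=pe^{-t/p}$. For $t\ge0$, let $\Lambda(t,y)$ be the infimum of $\mathbb E_y[\Gamma(T)]$ over stopping times with values in
$$\{t-t_j:\ j\ge1,\ t_j\le t\}\cup\{\infty\}.$$
Then $\mathcal L(\Pi_n)=\Lambda(t_n,x)$. Taking $T=\infty$ shows that $0\le\Lambda\le v$.

Define
$$\mathcal S_u\phi(y)=\mathbb E_y\Big[e^{-u}\phi(Y_u)+(1+\theta)\int_0^ue^{-w}Y_w\mathbf 1_{\{Y_w>\beta\}}dw\Big].$$
Backward induction gives
$$\begin{aligned}\Lambda(t,\cdot)&=\mathcal S_{t-t_j}\Lambda(t_j,\cdot)\qquad (t_j\le t<t_{j+1}),\\ \Lambda(t_{j+1},\cdot)&=\min\big(G,\ \mathcal S_{t_{j+1}-t_j}\Lambda(t_j,\cdot)\big).\end{aligned} \tag{4.1}$$
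It is optimal to stop at the first date on which $\Lambda=G$. Note that $t_{j+1}-t_j\sim\delta(t_j)$.

For $y\le\beta$, the postponed rule gives
$$\Lambda(t,y)\le C\,\overline\Lambda(t,y),\qquad \overline\Lambda(t,y)=\mathbb E_y\big[e^{-\tau}\min(1,\delta(t-\tau))\big]. \tag{4.2}$$
Clearly $\sup_{y\le\beta}\overline\Lambda(t,y)\to0$ as $t\to\infty$. For $0\le h\le1$ we split the expectation at $\tau=1$ and use Lemma 2.1(a):
$$\overline\Lambda(t,y)\le C\delta(t)+Ch\int_0^\infty\ell(u)\min(1,\delta(t-u))\,du .$$
If $q\ge1$, then $\ell(u)\le e^{-u/p}$. If $q<1$, then $\delta/\ell$ is integrable and we can use (2.5). Thus, for $0\le h\le1$,
$$\overline\Lambda(t,y)\le C\delta(t)+Ch\cdot\begin{cases}(1+t)\,\delta(t),&q\ge1,\\ \ell(t),&q<1.\end{cases} \tag{4.3}$$

**Step 2: the boundary layer for $q\ge1$.** Suppose that $t$ is large, $y<\beta$ and $\Lambda(t,y)=G(y)$. By (2.2) and (4.2), $h\le1$. By (4.3), $h^2\le C\delta(t)(1+h(1+t))$. Hence there is a constant $M_0$ such that, for large $t$,
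$$\Lambda(t,y)<G(y)\qquad\text{whenever }h>M_0\sqrt{2\delta(t)}. \tag{4.4}$$

Write $\delta_j=\delta(t_j)$ and
$$F_j(\xi)=\frac{\Lambda\big(t_j,\beta+\xi\sqrt{2\delta_j}\big)}{\kappa\delta_j}.$$
By (2.2), $0\le F_j\le Q$. As in [2], let $\overline F(\xi)$ and $\underline F(\xi)$ be the upper and lower limits of $F_j(\xi')$ as $j\to\infty$ and $\xi'\to\xi$. Both are bounded, by (4.3) and because $(1+t_j)\sqrt{\delta_j}\to0$.

We now rescale the second line of (4.1). Locally uniformly in $\xi$, the stopping cost tends to $Q$ and the running cost tends to $\mathsf r$. The transition kernel is Gaussian, with mean tending to $\xi$ and variance tending to $1$. The bound $F_j\le Q$ allows Fatou's lemma in both directions, so $\underline F$ and $\overline F$ satisfy the hypotheses of Lemma 3.1. Therefore $F_j\to F$ locally uniformly, and $F(-\infty)=1/4$.

Fix $M>0$. By the first line of (4.1), every limit point as $t\to\infty$ of
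$$\frac{\Lambda\big(t,\beta-M\sqrt{2\delta(t)}\big)}{\kappa\delta(t)} \tag{4.5}$$
has the form $\mathsf S_sF(-M)$ with $s\in[0,1]$. These numbers tend to $1/4$ as $M\to\infty$, uniformly in $s$.

**Step 3: proof of (i).** For $y\le\beta$, define
$$W(t,y)=\frac\kappa4\,\mathbb E_y\big[e^{-\tau}\delta(t-\tau);\tau\le t\big]=\frac{\kappa\delta(t)}4\,\mathbb E_y\big[e^{(1/p-1)\tau};\tau\le t\big].$$
Then $W\le Cv$. By Lemma 2.1(b), the last expectation at $y=x$ has a finite positive limit as $t\to\infty$, unless $q=1$ and $\alpha>0$. In that case it is asymptotic to a positive multiple of $t$. In every case,
$$W(t,x)\ge c\,\delta(t)\quad\text{for large }t,\qquad \ell(t)=o(W(t,x)). \tag{4.6}$$

At $y=\beta-M\sqrt{2\delta(t)}$, the same expectation tends to $1$. Indeed, fix $u_0>0$. By Lemma 2.1(a), both $\mathbb P_y(\tau>u_0)$ and the contribution of $\{u_0<\tau\le t\}$ are $O(h(1+t))$, which tends to $0$.

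Let $\varepsilon>0$. Comparing with (4.5), we can choose $M>M_0$ and then $t_*$ so that, for all $t\ge t_*$, (4.4) holds and
$$|\Lambda-W|\le\varepsilon W\qquad\text{at }\big(t,\ \beta-M\sqrt{2\delta(t)}\big).$$

For large $t$, put $U=t-t_*$, and let $S$ be the first time $u$ at which $Y_u$ reaches $\beta-M\sqrt{2\delta(t-u)}$. Up to $S\wedge U$ no running cost is paid and, by (4.4), stopping is not optimal. So $e^{-u}\Lambda(t-u,Y_u)$ and $e^{-u}W(t-u,Y_u)$ are bounded martingales up to that time. Optional stopping gives
$$|\Lambda(t,x)-W(t,x)|\le\varepsilon W(t,x)+Ce^{-U}\,\mathbb E[v(Y_U);\tau>U].$$
For fixed $t_*$, the last term is $O(\ell(t))$ by Lemma 2.1(c). By (4.6), it follows that $\Lambda(t,x)\sim W(t,x)$.

For $t=t_n$ we have
$$\kappa e^{-\tau}\delta(t-\tau)=\frac{1+\theta}{n}\,|b'(\tau^*)|,\qquad \{\tau\le t\}=\{\tau^*\le1-1/n\}.$$
This proves the formula for $\mathcal L(\Pi_n)$.

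To treat $\mathcal R(\Pi_n)$, write (2.4) as an integral against $f$, with $t=t_n$. For fixed $u_0>0$ and $t_*$, the ranges $u<u_0$ and $u>t-t_*$ contribute at most $C\delta(t)\mathbb P(\tau<u_0)$ and $O(\ell(t))$, respectively. The same is true for $W(t,x)$.

In the remaining range, as $t_*\to\infty$, the gap containing $u$ has length $(1+o(1))\delta(t-u)$. By Lemma 2.1(b), $e^{-u}f(u)$ changes by a factor $1+o(1)$ across that gap. The mean of $\lceil u\rceil-u$ over a gap is half its length. Letting $n\to\infty$, then $t_*\to\infty$, then $u_0\to0$, and using (4.6), we obtain $\mathcal R(\Pi_n)\sim2W(t_n,x)$.

**Step 4: proof of (ii).** Let $q<1$ and put $\omega=\delta+\ell^2$. This function is decreasing, and $\omega/\ell$ is integrable on $[0,\infty)$. Fix a large $t_*$, let $t>t_*$, and put $U=t-t_*$. By Lemma 2.1(b) and (2.5),
$$J:=\mathbb E\big[e^{-\tau}\omega(t-\tau);\tau\le U+1\big]\le C\ell(t)\int_{t_*-1}^\infty\frac{\omega(w)}{\ell(w)}\,dw. \tag{4.7}$$

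For $0\le u\le U$ and $y<\beta$, define
$$H(u,y)=e^{-(U-u)}\,\mathbb E_y\big[\Lambda(t_*,Y_{U-u});\tau>U-u\big].$$
We claim that
$$|\Lambda(t,x)-H(0,x)|\le CJ. \tag{4.8}$$

For the upper bound, wait until $\tau\wedge U$ and then continue optimally. Since $\Lambda(\cdot,\beta)\le C\delta$ by (4.2), this gives $\Lambda(t,x)\le H(0,x)+CJ$.

For the lower bound, let $T$ be optimal. On $\{T<\tau\wedge U\}$ the cost is $e^{-T}G(Y_T)$. On $\{T\ge U,\ \tau>U\}$ its conditional mean given $\mathcal F_U$ is at least $e^{-U}\Lambda(t_*,Y_U)$. Elsewhere it is nonnegative. Splitting $H(0,x)$ according to whether $T<U$, we get
$$\Lambda(t,x)\ge H(0,x)-\mathbb E\big[e^{-T}\big(H(T,Y_T)-G(Y_T)\big)^+;\ T<\tau\wedge U\big].$$

By (4.2) and the Markov property, $H(u,y)\le C\overline\Lambda(t-u,y)$. Since $t_*$ is large, $(H-G)^+$ vanishes for $h>1$. For $h\le1$, (2.2) and (4.3) give
$$H(u,y)-G(y)\le C\delta(t-u)+Ch\,\ell(t-u)-ch^2\le C\omega(t-u).$$
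If $0<\beta-Y_T\le1$ and $T<\tau$, then $\tau\le T+1$ with conditional probability at least $c$, by Lemma 2.1(a). On that event $e^{-T}\omega(t-T)\le Ce^{-\tau}\omega(t-\tau)$. The subtracted expectation is therefore at most $CJ$, which proves (4.8).

By Lemma 2.1(c), $H(0,x)/\ell(t)$ has a finite limit as $t\to\infty$ with $t_*$ fixed. By (4.7) and (4.8), the upper and lower limits of $\Lambda(t,x)/\ell(t)$ are finite and differ by at most $C\int_{t_*-1}^\infty\omega/\ell$. Letting $t_*\to\infty$ shows that they agree. The common limit is positive by Corollary 4.2(b). Taking $t=p\log n$ gives (ii). ∎

## 5. Conclusion

For the catalogue (1.1) we have $p=1/2$, so $q=(1+\lambda)/2$. The regime is decided by whether $\lambda$ is below or above $1$. Theorem 4.3 and Lemma A.1 give the following.

**Corollary 5.1.** Let $X$ solve (1.1) with $X_0=x<\beta(\alpha)$. There is a number $\alpha_c\in(1,\infty)$, independent of $x$, such that
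$$\mathcal L(\Pi_n)\sim\begin{cases}C\,n^{-1/2}(\log n)^{-3/2},&\alpha=0,\\[2pt] C\,n^{-(1+\lambda(\alpha))/2},&0<\alpha<\alpha_c,\\[2pt] C\,n^{-1}\log n,&\alpha=\alpha_c,\\[2pt] \dfrac{(1+\alpha^2)\beta}{8n}\,\mathbb E\big[(1-\tau^*)^{-1/2}\big],&\alpha>\alpha_c,\end{cases}$$
with $C=C(\alpha,x)\in(0,\infty)$. On $(0,\alpha_c)$, the exponent $(1+\lambda(\alpha))/2$ takes each value in $(1/2,1)$ exactly once.

In particular, the Brownian bridge does not attain the rate $1/n$ on equally spaced dates, although its payoff is linear. By Remark 1 its exponent is about $0.73$.

These results mark how far the rule of [5] can be carried over to a fixed calendar. For a given calendar, a better rule reduces the loss of the postponed rule by at most a constant factor. In the setting of Theorem 4.3(i), that factor is asymptotically exactly $2$. A better calendar can do more: dates equally spaced in the values of $b$ give the order $1/n$ for every curve, and no $n$ fixed dates give a smaller order.

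We have not found a closed form for $C_*$ in Theorem 4.3(ii), nor the sharp constant in Corollary 4.2(a).

## Appendix A. Technical lemma

**Lemma A.1.** There is $\alpha_c\in(1,\infty)$ such that $\lambda$ increases continuously and strictly from $0$ to $1$ on $[0,\alpha_c]$, and $\lambda(\alpha)>1$ for $\alpha>\alpha_c$.

*Proof.* For $\alpha>0$, put $r=1/\alpha^2$ and $z=\alpha\beta$. Let
$$\psi_r(y)=\int_0^\infty\xi^{r-1}e^{y\xi-\xi^2/2}\,d\xi,\qquad m(r,y)=\frac{\psi_r'(y)}{\psi_r(y)} .$$
The equation for $\beta$ reads $z\,m(r,z)=1$. From $\psi_r''-y\psi_r'=r\psi_r$ we get $m_y=r+ym-m^2$. This is positive, because $\psi_r$ is strictly log-convex. At the root, therefore,
$$1+r>z^{-2},\qquad \partial_z(zm)=z(1+r). \tag{A.1}$$

Let $\mu(y)=e^{-y^2/2}$. Let $\nu_0<\nu_1<\cdots$ be the Dirichlet eigenvalues of $-\partial_y^2+y\partial_y$ in $L^2((-\infty,z),\mu)$, with orthonormal eigenfunctions $\phi_i$. Then $\lambda=\nu_0/r$.

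For $\chi=\psi_r/\psi_r(z)$, Green's formula gives
$$m(r,z)\mu(z)=r\langle\chi,1\rangle,\qquad (r+\nu_i)\langle\chi,\phi_i\rangle=-\phi_i'(z)\mu(z)=\nu_i\langle1,\phi_i\rangle .$$
By Parseval's identity, for all $r>0$ and all $z$,
$$m(r,z)=\sum_{i\ge0}c_i\,\frac{r}{r+\nu_i},\qquad c_i=\frac{\phi_i'(z)^2\mu(z)}{\nu_i}>0. \tag{A.2}$$
Hadamard's formula $\nu_0'(z)=-\phi_0'(z)^2\mu(z)$ shows that $c_0=-(\log\nu_0)'(z)$.

Differentiating (A.2) in $r$, we find at the root that
$$0<r\,m_r=m-\sum_ic_i\frac{r^2}{(r+\nu_i)^2}\le\frac1z-\frac{c_0}{(1+\lambda)^2}. \tag{A.3}$$
By (A.1) and the implicit function theorem, $dr/dz=-(1+r)/m_r<0$. So $z$ is a smooth increasing function of $\alpha$, and
$$\frac{d}{dz}\log\lambda=\frac{1+r}{r\,m_r}-c_0. \tag{A.4}$$

Whenever $\lambda\le1$, (A.3) and (A.1) give
$$c_0\,r\,m_r\le\frac{c_0}{z}-\frac{c_0^2}{(1+\lambda)^2}\le\frac{(1+\lambda)^2}{4z^2}\le\frac1{z^2}<1+r .$$
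Thus (A.4) is positive at every point where $\lambda\le1$. In particular, $\lambda$ meets the level $1$ at most once, and it stays above that level afterwards.

Since $\nu_0(z)<\nu_0(0)=1$, we have $\lambda<\alpha^2$. Hence $\lambda\to0$ as $\alpha\to0$, and $\lambda<1$ for $\alpha\le1$.

Finally, suppose that $\lambda\le1$ for all $\alpha$. Then $\nu_0(z)\le r\to0$, which forces $z\to\infty$ as $\alpha\to\infty$. By (A.2), $c_0\le(1+\lambda)/z\le2/z$. By (A.3), $r\,m_r\le1/z$. So (A.4) is at least $z-2/z$, and $\lambda$ is unbounded. This contradiction shows that $\lambda$ does reach $1$. ∎
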